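# The Price of Unique Certificates: Eliminating Redundant Constraints From Semidefinite Relaxations in Robotics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many semidefinite relaxations in robotics become tight only after *redundant constraints* are added. These constraints violate the linear independence constraint qualification (LICQ), on which closed-form certification, the Riemannian Staircase and classical implicit differentiation rely. Whether a better formulation could avoid them has been an open question, both in general and for outlier-robust costs. We answer it for optimization layers, whose constraints are fixed and whose cost matrix is affine in the input.

First, every polynomial optimization problem with a compact feasible set and regular equality constraints has a formulation that satisfies the LICQ and is tight on all inputs of a prescribed conditioning. For truncated-least-squares estimation of one rotation, its size is linear in the number of measurements. Second, the price can be exponential. We exhibit robust pose graphs with N noise-free edges and a single outlier for which size O(N) suffices with redundant constraints, while every formulation with unique certificates has size 2^{Ω(N)}. Small formulations of this kind are limited by the effective conductance of the inlier graph, whereas redundant constraints reach its minimum cut. Third, without a bound on the conditioning, no finite size suffices even for sextic polynomials in one variable.

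## I. Introduction

Certifiably correct methods solve a polynomial optimization problem (POP) by writing it as a quadratically constrained quadratic problem (QCQP) and relaxing it to a semidefinite program (SDP). In the most successful cases, such as SE-Sync [2], the constraints satisfy the LICQ. One linear solve then produces the only candidate certificate, and the SDP can be solved at low rank on a smooth manifold [5].

Many other problems need redundant constraints before their relaxations are tight. The multipliers are then not unique, and finding a certificate is itself an SDP. Holmes, Dümbgen and Barfoot [1] met this difficulty when they turned tight relaxations into differentiable layers. Neither the classical implicit function theorem nor the theory behind convex optimization layers [4] applies, and their main theorem is a way around this.

It is natural to ask whether the difficulty belongs to the problem or only to its known formulations. Papalia et al. [3, Sec. V] pose two open questions of this kind. Can tight formulations that satisfy the LICQ be derived systematically? Can robust costs be formulated so that the LICQ is preserved?

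For a single instance, one could solve the SDP and absorb its multipliers into the cost. The layers of [1] supply the setting that rules this out: one formulation has to serve all the costs that a network may produce. We answer both questions in that setting.

### A. Contributions

Our first contribution shows that redundant constraints can be eliminated. On a compact feasible set defined by regular equations, one formulation with the LICQ is tight for all inputs of a given conditioning (Theorem 6). For truncated least squares (TLS) with a single state, its size is linear in the number of measurements, with no assumption on the fraction of outliers (Theorem 7).

Our second contribution is a lower bound for robust pose-graph optimization that covers every choice of lifted variables (Theorem 9). On a graph with K inlier paths of length L and one outlier, redundant constraints give a tight relaxation of size O(KL). Unique certificates require size $L^K$, and this is optimal up to a factor O(K) (Theorem 10). Robust costs can therefore keep the LICQ at linear size for one rotation, but not at polynomial size for pose graphs.

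Finally, for two layers drawn from [1], no formulation with the LICQ matches the redundant one at any size (Proposition 11).

### B. Outline

Section II reviews related work, and Section III defines formulations and certificates. Section IV eliminates redundant constraints, while Section V proves the lower bound. Section VI treats the two examples, and Section VII discusses limitations. The auxiliary constructions are in the Appendix.

## II. Related Work

### A. Redundant Constraints in Robotics

Redundant constraints are used in robust perception [6], matrix-weighted estimation [7] and inertial estimation [8], and they can be generated automatically [9]. Existing tightness results concern a given relaxation [10]–[12]. Recent algorithms either search among the non-unique multipliers [13], [14] or certify only the least-squares subproblems of a robust solver [15]. We know of no earlier result that constructs tight formulations with the LICQ in general, or that bounds their size from below.

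### B. Hierarchies and Exact Penalties

The Moment-SOS hierarchy converges finitely on generic instances [16], but its SDPs are typically degenerate in the sense of [17]. The hierarchy of [18] needs only eigenvalue computations, but its guarantee is asymptotic.

Our construction draws on several known ideas. Putting a multiplier estimate into the cost goes back to Fletcher's exact penalty [19]. Polynomial expressions for multipliers are used by Nie [20], and positive definite Taylor remainders by Helton and Nie [21]. The kernel method is due to Reznick [22] and was developed for matrices by Fang and Fawzi [23].

### C. Lower Bounds for Relaxations

Extension-complexity bounds [24], [25] allow arbitrary constraints, so they cannot separate formulations with and without the LICQ. Our proof adapts Nayak's bound for quantum random access codes [26] and the use of fidelity in [27]. Effective resistance is known to decide when a Laplacian with one negative weight is semidefinite [28]. We show that it limits every small formulation with unique certificates. Section VI rests on the fact that faces of spectrahedra are exposed [29].

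## III. Background

### A. Notation

Let $\mathbb S^n$ denote the symmetric $n\times n$ matrices, with $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. Norms are Euclidean or Frobenius, and logarithms are natural. We write $h$ for the first coordinate of $z\in\mathbb R^n$ and define $A_0$ by $z^\top A_0z=h^2$. We identify symmetric matrices with their quadratic forms.

### B. Formulations and Their Relaxations

A layer solves

$$\min_{x\in\mathcal X} f_\theta(x),\tag{P1}$$

where $f_\theta$ is affine in the input $\theta\in\mathbb R^d$. For example, $\theta$ may be a cost matrix or a vector of measurement weights.

**Definition 1 (Formulation).** A *formulation of size* $n$ consists of a lifting $\varphi:\mathcal X\to\mathbb R^n$ with first coordinate 1, matrices $A_1,\dots,A_m\in\mathbb S^n$, and an affine map $\theta\mapsto Q_\theta\in\mathbb S^n$, such that

$$\varphi(x)^\top A_i\varphi(x)=0,\qquad \varphi(x)^\top Q_\theta\varphi(x)=f_\theta(x)\qquad\forall x\in\mathcal X.$$

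Neither $\varphi$ nor the $A_i$ depend on $\theta$.

The associated QCQP is

$$\min_z\ z^\top Q_\theta z\quad\text{s.t.}\quad z^\top A_iz=0\ \ (1\le i\le m),\quad h^2=1,\tag{P2}$$

and its relaxation replaces $zz^\top$ by $X\succeq0$. The LICQ holds at $z$ if $A_0z,\dots,A_mz$ are linearly independent. We call a formulation *regular* if $\varphi$ is injective, the feasible set of (P2) is exactly $\pm\varphi(\mathcal X)$, and the LICQ holds at every feasible point.

A *certificate* for $x$ at $\theta$ is a matrix

$$H=Q_\theta+\sum_{i=0}^m\lambda_iA_i\succeq0,\qquad H\varphi(x)=0.\tag{1}$$

It satisfies

$$\varphi(y)^\top H\varphi(y)=f_\theta(y)-f_\theta(x)\qquad\forall y\in\mathcal X,\tag{2}$$

so $x$ is globally optimal. If $H$ has corank one, then $\varphi(x)\varphi(x)^\top$ is the only solution of the relaxation.

### C. Unique Certificates Are Affine

Fix $\bar x\in\mathcal X$ and a convex set $\Theta$ of inputs. We say that a formulation is *affinely certified* on $\Theta$ if some affine map $\theta\mapsto H_\theta$ gives a certificate for $\bar x$ at every $\theta\in\Theta$.

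**Lemma 2.** *Each of the following implies that a formulation is affinely certified on $\Theta$.*

1. *A certificate for $\bar x$ exists at every $\theta\in\Theta$, and it is unique at one point of the relative interior of $\Theta$.*
2. *The LICQ holds at $\varphi(\bar x)$, and the relaxation has value $f_\theta(\bar x)$ for every $\theta\in\Theta$.*

*Proof.* A convex combination of certificates is a certificate at the same combination of inputs. A relative interior point can be written as a convex combination that gives positive weight to any chosen $\theta\in\Theta$. Two certificates at $\theta$ would thus give two at that point. In case 1 the certificate is therefore unique throughout $\Theta$, and it respects convex combinations.

In case 2, put $z=\varphi(\bar x)$. By the LICQ there is $v$ with $\langle A_i,I+zv^\top+vz^\top\rangle=0$ for all $i\ge0$. The matrix $zz^\top+\varepsilon(I+zv^\top+vz^\top)$ is feasible, and it is positive definite for small $\varepsilon>0$. By Slater's condition the dual optimum is attained, and it is a certificate. The equation $Hz=0$ determines its multipliers, so case 1 applies. ∎

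Suppose in addition that $\Theta$ is a cone and $f_\theta$ is linear in $\theta$. The linear part $P(\theta)=\lim_{t\to\infty}H_{t\theta}/t$ then satisfies

$$P(\theta)\succeq0,\qquad P(\theta)\varphi(\bar x)=0,\qquad \varphi(y)^\top P(\theta)\varphi(y)=f_\theta(y)-f_\theta(\bar x)\tag{3}$$

for all $y\in\mathcal X$ and all $\theta$ in the closure of $\Theta$.

## IV. Eliminating Redundant Constraints

Throughout this section, $\mathcal X=\{x\in\mathbb R^\nu:g(x)=0\}$ is compact, $g$ is polynomial, and $\nabla g$ has full row rank on $\mathcal X$. This covers products of spheres, rotation groups and binary variables.

By Appendix A, we may also assume that $\mathcal X$ is *normalized*:

- it lies on the unit sphere;
- one of its equations fixes a coordinate at a nonzero constant;
- $\nabla g$ has a polynomial right inverse on $\mathcal X$.

Normalizing changes only the constants in the hypotheses below.

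### A. Slack Variables

We first show that a closed-form expression for a certificate can be built into the formulation.

**Lemma 3.** *Consider a regular formulation of size $n$, a bounded set $\Theta$, and points $z_\theta=\varphi(x_\theta)$ for $\theta\in\Theta$. Let $\hat H(z,\theta)\in\mathbb S^n$ be linear in $z$ and affine in $\theta$. Suppose that, for some $c>0$ and all $\theta\in\Theta$, the matrix $H_\theta=\hat H(z_\theta,\theta)$ satisfies (2) with $x=x_\theta$, and*

$$z^\top H_\theta z\ge c\|z-hz_\theta\|^2\qquad\forall z\in\mathbb R^n.\tag{4}$$

*Let $r$ be the dimension of the span of the matrices $H_\theta-Q_\theta+f_\theta(x_\theta)A_0$. Then some regular formulation of size $n+r$ has a corank-one certificate for $x_\theta$ at every $\theta\in\Theta$.*

*Proof.* Let $B_1,\dots,B_r$ be a basis of this span. By (2), these forms vanish on $\varphi(\mathcal X)$, so they are redundant constraints. In particular, $A_0$ is not in their span. Choose linear functionals $\beta_j$ on $\mathbb S^n$ with $\beta_j(B_l)=\delta_{jl}$ and $\beta_j(A_0)=0$. Define $\Lambda_\theta\in\mathbb R^{r\times n}$ by

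$$(\Lambda_\theta z)_j=\beta_j\big(\hat H(z,\theta)-hQ_\theta\big).$$

Then $\Lambda_\theta$ is affine in $\theta$, and $H_\theta=Q_\theta-f_\theta(x_\theta)A_0+\sum_j(\Lambda_\theta z_\theta)_jB_j$ on $\Theta$. Introduce $s\in\mathbb R^r$ and consider

$$\begin{aligned}\min_{z,s}\ \ &z^\top Q_\theta z+s^\top\Lambda_\theta z+\kappa\|s\|^2\\ \text{s.t.}\ \ &z^\top A_iz=0,\quad z^\top B_jz-hs_j=0,\quad h^2=1.\end{aligned}\tag{P3}$$

The original constraints force $z\in\pm\varphi(\mathcal X)$ and hence $s=0$. So (P3) is a formulation with lifting $(\varphi,0)$. Only the $j$th new constraint involves $s_j$, and its derivative in $s_j$ is $-h\ne0$. The LICQ is therefore preserved.

Give the $j$th new constraint the multiplier $(\Lambda_\theta z_\theta)_j$, give $A_0$ the multiplier $-f_\theta(x_\theta)$, and set the others to zero. The resulting quadratic form is

$$z^\top H_\theta z+s^\top\Lambda_\theta(z-hz_\theta)+\kappa\|s\|^2.$$

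Take $\kappa>\sup_\Theta\|\Lambda_\theta\|^2/(4c)$. By (4), the form is at least a positive multiple of $\|z-hz_\theta\|^2+\|s\|^2$. It vanishes at $(z_\theta,0)$, so it is a certificate of corank one. ∎

### B. The General Case

To use Lemma 3 we need a certificate that is linear in the lifted solution. Enlarging the lifting makes more functions linear, but it also adds directions in which (4) must hold. The next two lemmas, proved in the Appendix, meet both requirements together.

**Lemma 4.** *Let $p(x,\theta,y)$ be a polynomial, $\mathcal C\subset\mathcal X\times\mathbb R^d$ a bounded set, and $\delta>0$. Suppose that $p(x,\theta,x)=0$ and $p(x,\theta,y)\ge\delta\|y-x\|^2$ for all $(x,\theta)\in\mathcal C$ and $y\in\mathcal X$. Then there are a vector of monomials $v(y)$ and a symmetric polynomial matrix $\Gamma(x,\theta)$ such that, for the same arguments,*

$$\Gamma(x,\theta)\succeq0,\qquad p(x,\theta,y)=\tfrac\delta2\|y-x\|^2+v(y)^\top\Gamma(x,\theta)v(y).$$

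*If $p$ is affine in $\theta$, then so is $\Gamma$.*

**Lemma 5.** *For every $k$ there is a polynomial lifting $\varphi$ with regular constraints such that every polynomial of degree at most $k$ agrees on $\mathcal X$ with a linear function of $\varphi$. Moreover, there are matrices $E_x$, linear in $\varphi(x)$, and $c>0$ such that for all $x,y\in\mathcal X$ and all $z$,*

$$\varphi(y)^\top E_x\varphi(y)=\|y-x\|^2,\qquad z^\top E_xz\ge c\|z-h\varphi(x)\|^2.$$

**Theorem 6 (Elimination).** *Let $f_\theta$ be polynomial in $x$, and let $\delta>0$. Let $\Theta_\delta$ be the set of inputs with $\|\theta\|\le1/\delta$ for which some $x_\theta\in\mathcal X$ satisfies*

$$f_\theta(y)-f_\theta(x_\theta)\ge\delta\|y-x_\theta\|^2\qquad\forall y\in\mathcal X.$$

*Then there is a regular formulation with a corank-one certificate for $x_\theta$ at every $\theta\in\Theta_\delta$.*

*Proof.* Apply Lemma 4 to $p=f_\theta(y)-f_\theta(x)$ on $\mathcal C=\{(x_\theta,\theta):\theta\in\Theta_\delta\}$. Then apply Lemma 5 with $k$ at least the degrees of $f_\theta$, of $v$, and of $\Gamma$ in $x$.

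Now $f_\theta$ is linear in $\varphi$, and multiplying it by $h$ gives an affine $Q_\theta$. Also $v=V\varphi$ on $\mathcal X$ for a fixed matrix $V$. The matrix

$$\tfrac\delta2E_x+V^\top\Gamma(x,\theta)V$$

is linear in $\varphi(x)$ and affine in $\theta$. At $x=x_\theta$ it satisfies (2) and (4), so Lemma 3 applies. ∎

**Remark 1 (Scope).** Every input with a unique minimizer that satisfies the second-order sufficiency conditions lies in some $\Theta_\delta$. On $\Theta_\delta$, the new relaxation has unique and strictly complementary primal and dual solutions. Certification takes one linear solve and one test of semidefiniteness, and the classical implicit function theorem applies as in [1, Sec. IV].

**Remark 2 (Low-Rank Solvers).** The certificate in Lemma 3 does not use $A_1,\dots,A_m$, so deleting them leaves the solution of the relaxation unchanged. The remaining constraints satisfy the LICQ at every feasible factor $Y$ of $X=YY^\top$, at every rank. Indeed, only the $j$th of them involves row $s_j$ of $Y$, and its gradient in that row is minus row $h$, a unit vector. This is the smoothness that the Riemannian Staircase requires.

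### C. Robust Estimation of a Single State

Consider the TLS problem

$$\min_{y\in\mathcal X,\ w\in\{0,1\}^N}\ \sum_{i=1}^Na_i\big(w_ir_i(y)^2+1-w_i\big),\tag{P4}$$

where each $t_i=r_i^2-1$ is a polynomial of degree at most $k$. Robust rotation search is the case $\mathcal X=\mathrm{SO}(3)$. Up to a constant, minimizing over $w$ leaves $\ell(y)=\sum_ia_i\min(t_i(y),0)$.

We call an instance *$\delta$-conditioned* if the coefficient vector of each $t_i$ has norm at most $1/\delta$, and some $x\in\mathcal X$ satisfies

$$\ell(y)-\ell(x)\ge\delta\Big(\sum_ia_i\Big)\|y-x\|^2\quad\forall y\in\mathcal X,\qquad |t_i(x)|\ge\delta\quad\forall i.$$

The last condition keeps the optimal residuals away from the truncation threshold.

**Theorem 7 (Linear Size).** *Fix $\mathcal X$, $k$ and $\delta$. There is $C$ such that, for all $N$ and $a_{\min}>0$, Problem (P4) has a regular formulation of size at most $CN$ with a corank-one certificate at every $\delta$-conditioned instance with weights in $[a_{\min},1]$. Its constraints do not depend on the instance. Its input $\theta$ lists the products of each $a_i$ with the monomials, up to a fixed degree, in the coefficients of $t_i$.*

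*Proof.* We split the cost into $N+1$ nonnegative terms of fixed complexity.

Let $b$ bound the values and Lipschitz constants on $\mathcal X$ of all admissible $t_i$. For $|t|\le b$ and $\delta\le|\bar t|\le b$, put $\bar w=1$ if $\bar t<0$ and $\bar w=0$ otherwise. Then

$$\bar wt-\min(t,0)=(t-\bar t)^2\psi(t,\bar t),$$

where $\psi=|t|/(t-\bar t)^2$ if $t\bar t<0$, and $\psi=0$ otherwise. The function $\psi$ is continuous on this compact domain. Put $\varepsilon=\delta/(4b^2+2)$ and choose a polynomial $\pi$ with $\psi+\varepsilon\le\pi\le\psi+2\varepsilon$.

With $t=t_i(y)$ and $\bar t=t_i(x)$, define

$$\begin{aligned}p_i&=(w_i-\bar w_i)t+(t-\bar t)^2\pi(t,\bar t)+\varepsilon\|y-x\|^2,\\ q_i&=\bar w_i(t-\bar t)-(t-\bar t)^2\pi(t,\bar t)-\varepsilon\|y-x\|^2.\end{aligned}$$

The cost at $(y,w)$ minus the cost at $(x,\bar w)$ is $\sum_ia_i(p_i+q_i)$. Both $p_i$ and $q_i$ vanish at $(x,\bar w)$, and

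$$\begin{aligned}p_i&\ge\big(w_it-\min(t,0)\big)+\varepsilon(t-\bar t)^2+\varepsilon\|y-x\|^2,\\ q_i&\ge\min(t,0)-\min(\bar t,0)-\tfrac\delta2\|y-x\|^2.\end{aligned}$$

The bracket is nonnegative. If $w_i\ne\bar w_i$, then either $|t-\bar t|\ge\delta/2$ or the bracket equals $|t|\ge\delta/2$. Hence $p_i$ grows quadratically in $(y,w_i)$, with a constant that depends only on $b$ and $\delta$. By the second inequality, the average $q=\sum_ia_iq_i/\sum_ia_i$ satisfies $q\ge\frac\delta2\|y-x\|^2$.

We use Lemma 4 twice, and neither application depends on $N$.

- Apply it to $p_i$, with the coefficients of $t_i$ as the parameter. The set $\mathcal X\times\{0,1\}$ is normalized in the coordinates $(y,2w_i-1)/\sqrt2$.
- Apply it to $q$, whose degree and coefficients are bounded, with its own coefficient vector as the parameter. The Gram matrix is affine in this parameter, so it is the weighted average of the matrices that the same formula assigns to the $q_i$.

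Take $\varphi$ from Lemma 5, with a degree that covers all the polynomials in $x$ or $y$ that occur. Lift $(y,w)$ to $z=\varphi(y)$ and $u_i=w_i\varphi(y)$, so that $w_i$ is the first coordinate of $u_i$. Add the constraints $w_i^2=hw_i$ and $hu_{i,l}=w_iz_l$ for $l\ge2$. They are triangular in the new variables, with nonzero diagonal derivatives, so the formulation is regular.

It remains to represent the squared distances left over by Lemma 4. For $q$, use $E_x$. For $p_i$, represent $\|y-x\|^2$ and $(w_i-\bar w_i)^2$ by

$$u_i^\top E_xu_i+(z-u_i)^\top E_x(z-u_i)\qquad\text{and}\qquad(w_i-\bar w_ih)^2.$$

By Lemma 5, these forms control $u_i-w_i\varphi(x)$, $\,z-u_i-(h-w_i)\varphi(x)$ and $w_i-\bar w_ih$. They therefore control $z-h\varphi(x)$ and $u_i-h\bar w_i\varphi(x)$.

The weighted sum of all these forms satisfies (2) and (4). Since $\bar w_i^2=\bar w_i$, it is linear in the lifted solution, and it is linear in $\theta$. Neither it nor the cost couples $u_i$ with $u_j$ for $i\ne j$. Lemma 3 thus applies with $r=O(N)$. ∎

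## V. The Price of Unique Certificates

### A. Robust Pose-Graph Optimization

Each vertex $i$ of a graph carries a pose $g_i$ in a group such as $\mathrm{SO}(3)$ or $\mathrm{SE}(3)$. Each edge $e=(i,j)$ carries a measurement $Z_e$ and a residual $r_e(g)$ that vanishes when $g_j=g_iZ_e$. We consider

$$\min_{g,\ w_e\in\{0,1\}}\ \sum_ea_e\big(w_er_e(g)^2+1-w_e\big).\tag{P5}$$

The measurements are fixed, and the input is the weight vector $a$. A formulation may therefore depend on the graph and the measurements in any way.

We study the simplest robust instances. A ground truth $\bar g$ satisfies every measurement exactly, except for one outlier edge $0=(v_0,v_1)$. The pose at $v_0$ is fixed to the identity. Let $\bar x$ be the point with poses $\bar g$ that rejects edge 0 and accepts the others. Then

$$f_a-f_a(\bar x)=\sum_ea_eF_e,\qquad F_0=w_0(r_0^2-1),\qquad F_e=w_er_e^2+1-w_e\quad(e\ne0).$$

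An affine certificate assigns one fixed matrix to the outlier. That matrix must be compatible with every set of inliers that might outweigh it, and this is what forces the size to grow.

### B. An Information Inequality

A *density matrix* is a positive semidefinite matrix of trace one. For density matrices $\rho,\rho'$, write

$$\mathrm D(\rho'\|\rho)=\operatorname{tr}\rho'(\log\rho'-\log\rho),\qquad \mathrm{Fid}(\rho',\rho)=\operatorname{tr}\big(\rho^{1/2}\rho'\rho^{1/2}\big)^{1/2}.$$

We use two standard facts.

**(F1)** Let $\sigma=(\sigma_1,\dots,\sigma_K)$ have independent, finitely valued coordinates, and let $\rho_\sigma$ be density matrices on a space of dimension $n'$. Put $\rho=\mathbb E\rho_\sigma$ and $\chi_k=\mathbb E\,\mathrm D\big(\mathbb E[\rho_\sigma\mid\sigma_k]\,\|\,\rho\big)$. Then $\sum_k\chi_k\le\log n'$. This follows from the chain rule for quantum mutual information and strong subadditivity [30]; compare [26], [27].

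**(F2)** $\mathrm D(\rho'\|\rho)\ge-2\log\mathrm{Fid}(\rho',\rho)$ [31].

**Lemma 8.** *Let $\sigma$ be as in (F1). Let $X_\sigma,T,P_{k,e}\in\mathbb S^n$ be positive semidefinite, and let $B\in\mathbb S^n$ satisfy $T\succeq B$ and $\sum_eP_{k,e}\succeq B$ for every $k$. Suppose that, for all $\sigma$,*

$$\langle B,X_\sigma\rangle=1,\qquad\langle T,X_\sigma\rangle\le M,\qquad\langle P_{k,e},X_\sigma\rangle\le p_{k,e}(\sigma_k)^2,$$

*where $p_{k,e}\ge0$. Put $C_k=\sum_e(\mathbb E\,p_{k,e})^2$. Then*

$$1+\operatorname{rank}T\ \ge\ \prod_{k=1}^K\frac{M}{M-1+C_k}.$$

*Proof.* Append one diagonal entry to each matrix: $M-\langle T,X_\sigma\rangle$ to $X_\sigma$, one to $T$, and zero to the others. The hypotheses persist, and now $\langle T,X_\sigma\rangle=M$. The matrices $\rho_\sigma=T^{1/2}X_\sigma T^{1/2}/M$ are density matrices on the range of the enlarged $T$, whose dimension is the left side of the claim.

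Fix $k$, and let $\sigma_k$ take the value $t$ with probability $\mu_t$. Put $X_t=\mathbb E[X_\sigma\mid\sigma_k=t]$ and $\rho_t=T^{1/2}X_tT^{1/2}/M$. The nuclear norm of $\rho^{1/2}T^{1/2}X_t^{1/2}$ is $\sqrt M\,\mathrm{Fid}(\rho_t,\rho)$. By the polar decomposition, there is an orthogonal $O_t$ such that $Y_t=X_t^{1/2}O_t$ satisfies

$$Y_tY_t^\top=X_t,\qquad\langle\rho^{1/2},T^{1/2}Y_t\rangle=\sqrt M\,\mathrm{Fid}(\rho_t,\rho).$$

Let $Y=\sum_t\mu_tY_t$. Since $\|\rho^{1/2}\|=1$, the Cauchy–Schwarz inequality, (F2) and Jensen's inequality give

$$\|T^{1/2}Y\|\ge\sqrt M\sum_t\mu_t\mathrm{Fid}(\rho_t,\rho)\ge\sqrt M\,e^{-\chi_k/2}.$$

The triangle inequality gives $\|(T-B)^{1/2}Y\|\le\sqrt{M-1}$ and $\|P_{k,e}^{1/2}Y\|\le\mathbb E\,p_{k,e}$. Hence

$$C_k\ge\sum_e\langle P_{k,e},YY^\top\rangle\ge\langle B,YY^\top\rangle\ge Me^{-\chi_k}-(M-1).$$

So $e^{\chi_k}\ge M/(M-1+C_k)$. Multiply over $k$ and use (F1). ∎

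### C. The Conductance Bound

Let $V_0\ni v_0$, $V_1\ni v_1$ and $U_1,\dots,U_K$ be disjoint vertex sets. For each $k$, let $a^{(k)}\ge0$ be a weight vector with $a^{(k)}_0=1$ that is supported on edges inside $V_0\cup V_1\cup U_k$. Its *effective conductance* is

$$C_k=\min\Big\{\sum_{e=(i,j)\ne0}a^{(k)}_e(\xi_i-\xi_j)^2:\ \xi=0\text{ on }V_0,\ \xi=1\text{ on }V_1\Big\}.$$

Let $\xi^{(k)}$ be a minimizer with values in $[0,1]$. Let $M$ be the largest $a^{(1)}$-weight of the inlier edges that leave a level set $\{\xi^{(1)}>t\}$, $0<t<1$.

**Theorem 9 (Conductance Bound).** *Let $\Theta$ be a convex cone whose closure contains $a^{(1)},\dots,a^{(K)}$ and the unit vector $1_e$ of every inlier edge. Every formulation of (P5) that is affinely certified on $\Theta$ has size*

$$n\ \ge\ \prod_{k=1}^K\frac{M}{M-1+C_k}.$$

*Proof.* Write the linear map in (3) as $P(a)=\sum_ea_eP_e$. Then $\varphi^\top P_e\varphi=F_e$ for all $e$, and $P_e\succeq0$ for $e\ne0$. Put $B=-P_0$ and $P_{k,e}=a^{(k)}_eP_e$ for $e\neq0$. Since $P(a^{(k)})\succeq0$, we have $\sum_eP_{k,e}\succeq B$. The matrix $T=\sum_eP_{1,e}$ annihilates $\varphi(\bar x)$, so $1+\operatorname{rank}T\le n$.

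We now build feasible points that accept the outlier. Draw $\sigma_1,\dots,\sigma_K$ independently and uniformly from $(0,1)$, and let

$$S_\sigma=V_1\cup\bigcup_k\{i\in U_k:\xi^{(k)}_i>\sigma_k\}.$$

Only the resulting level sets matter, so we may regard each $\sigma_k$ as finitely valued. Define $x_\sigma$ by multiplying the poses $\bar g_i$, $i\in S_\sigma$, on the left by $Z_0\bar g_{v_1}^{-1}$, and rejecting exactly the inlier edges that leave $S_\sigma$.

Every accepted edge, including edge 0, has zero residual at $x_\sigma$. Hence $F_0(x_\sigma)=-1$, and for $e\ne0$ the value $F_e(x_\sigma)$ is the indicator that $e$ leaves $S_\sigma$. For $e=(i,j)$ in the support of $a^{(k)}$, this event depends only on $\sigma_k$ and has probability $|\xi^{(k)}_i-\xi^{(k)}_j|$.

Apply Lemma 8 with $X_\sigma=\varphi(x_\sigma)\varphi(x_\sigma)^\top$ and $p_{k,e}=(a^{(k)}_e)^{1/2}F_e(x_\sigma)$. ∎

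**Remark 3 (Generality).** Lemma 8 allows matrices $X_\sigma$ of any rank. The same proof therefore covers matrix-valued liftings, as in [2], and relaxations with inequalities or several semidefinite blocks. Affine certification also includes rules such as taking the least-norm multipliers of a redundant formulation. The sets $V_0$ and $V_1$ may be two robot trajectories, so the graph need not have high degree.

### D. An Exponential Separation

Let the inliers form $K$ internally disjoint paths from $v_0$ to $v_1$, each with $L\ge2$ edges, and put $N=KL$. Write $(k,l)$ for the $l$th edge of path $k$, directed toward $v_1$. For $D\ge1$, define the open convex cone

$$\mathcal K_D=\Big\{a>0:\ \sum_k\min_la_{k,l}>Da_0\Big\}.$$

On $\mathcal K_D$, the minimum cut of the inliers outweighs the outlier by a factor of more than $D$.

**Theorem 10 (Exponential Separation).** *Take poses $R_i\in\mathrm{SO}(3)$ and residuals $r_e=\|R_j-R_iZ_e\|/\tau$. Suppose that the outlier satisfies $r_0(\bar R)^2>L+1$.*

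1. *A formulation of size $O(N)$ with redundant constraints has a corank-one certificate for $\bar x$ throughout $\mathcal K_1$. Its lifting and constraints do not depend on the measurements.*
2. *Every formulation that is affinely certified on $\mathcal K_D$, and in particular every one that is tight there and satisfies the LICQ, has size*
$$n\ge\Big(1-\frac1D+\frac1L\Big)^{-K}.$$
3. *For integers $1\le D\le L$, some formulation that satisfies the LICQ has certificates throughout $\mathcal K_D$ and size at most $KD\lceil L/D\rceil^K+N+2$.*

*Proof.* *Part 1.* Consider one path, with edges $1,\dots,L$. Put $\pi_l=w_0w_1\cdots w_l$ and $U=\pi_L$. The lifting contains

- the constant 1, all $R_v$ and all $w_e$;
- $w_eR_v$ for each endpoint $v$ of $e$;
- for each path, its $\pi_l$ and the products $UR_v$ at its vertices.

Since $R_{v_0}=I$, products with $R_{v_0}$ need no new coordinates. As constraints, take a basis of all quadratic forms that vanish on the lifting.

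For edge $l=(i,j)$ of the path, put $\epsilon_l=(R_j-R_iZ_l)\bar R_j^\top/\tau=(R_j\bar R_j^\top-R_i\bar R_i^\top)/\tau$. Put also $\epsilon_0=(Z_0-R_{v_1})\bar R_{v_1}^\top/\tau$. Then $\|\epsilon_l\|=r_l$, and $\sum_{l=0}^L\epsilon_l$ telescopes to a constant $\Delta$ with $\|\Delta\|=r_0(\bar R)$. Using $\sum_{l\ge1}(1-w_l)\pi_{l-1}=w_0-U$, we obtain

$$\begin{aligned}F_0+\sum_{l=1}^LF_l={}&\sum_{l=0}^L\|(w_l-U)\epsilon_l\|^2+\sum_{l=1}^L(1-w_l-\pi_{l-1}+\pi_l)^2\\&+\sum_{l=0}^L\Big\|U\epsilon_l-\frac{U\Delta}{L+1}\Big\|^2+\Big(\frac{\|\Delta\|^2}{L+1}-1\Big)U^2.\end{aligned}\tag{5}$$

Also $F_l=\|w_l\epsilon_l\|^2+(1-w_l)^2$ for $l\ge1$. Every squared expression here is linear in the lifting.

For $a\in\mathcal K_1$, choose $0<\alpha_k<\min_la_{k,l}$ with $\sum_k\alpha_k=a_0$. Then

$$\sum_ea_eF_e=\sum_k\alpha_k\Big(F_0+\sum_lF_{k,l}\Big)+\sum_{k,l}(a_{k,l}-\alpha_k)F_{k,l}$$

is a sum of squares of linear functions of the lifting. Its Gram matrix is a certificate.

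To obtain corank one, average $(1-w_l)^2$ with the equal expressions $\frac13\|R_v-w_lR_v\|^2$, and $U^2$ with the expressions $\frac13\|UR_v\|^2$. Consider a vector in the kernel. Its inlier coordinates satisfy $w_l=h$ and $w_lR_v=R_v$, and hence $R_v=h\bar R_v$. Its coordinates $U$ and $UR_v$ vanish. The second sum in (5) then forces all $\pi_l$, including $w_0$, to vanish, and the first forces $w_0R_{v_1}$ to vanish. The vector is therefore $h\varphi(\bar x)$.

*Part 2.* Apply Theorem 9 with $V_0=\{v_0\}$ and $V_1=\{v_1\}$, where $a^{(k)}$ has weight $D$ on path $k$, weight one on edge 0, and zero elsewhere. These vectors and the $1_e$, $e\neq0$, lie in the closure of $\mathcal K_D$. We have $C_k=D/L$ and $M=D$. The statement about the LICQ follows from Lemma 2.

*Part 3.* Let $\gamma=\max(0,-F_0)$. By (5), $\gamma\le\sum_lF_{k,l}$ for each $k$. We can thus choose functions $p_{k,l}\ge0$ with $\sum_lp_{k,l}=1$ and $\gamma p_{k,l}\le F_{k,l}$.

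Split each path into $\lceil L/D\rceil$ blocks of at most $D$ edges, and let $p_k(b)$ be the sum of $p_{k,l}$ over block $b$. For a choice $\beta=(\beta_1,\dots,\beta_K)$ of one block on each path, and for $l\in\beta_k$, define

$$u_\beta=\Big(\gamma\prod_kp_k(\beta_k)\Big)^{1/2},\qquad u_{\beta,k,l}=u_\beta\,\frac{p_{k,l}}{p_k(\beta_k)},$$

with $0/0=0$. Then

$$\sum_\beta u_\beta^2=\gamma,\qquad\sum_{l\in\beta_k}u_{\beta,k,l}=u_\beta,\qquad\sum_{\beta:\,l\in\beta_k}u_{\beta,k,l}^2\le\gamma p_{k,l}\le F_{k,l}.$$

Hence there are real functions $\omega_0,\omega_{k,l}$ with

$$F_0=\omega_0^2-\sum_\beta u_\beta^2,\qquad F_{k,l}=\omega_{k,l}^2+\sum_{\beta:\,l\in\beta_k}u_{\beta,k,l}^2.$$

Let $\varphi$ be a basis, starting with 1, of the span of 1, the $u_{\beta,k,l}$, $\omega_0$ and the $\omega_{k,l}$. It has the stated size. The last display defines quadratic forms $P_0$ and $P_{k,l}\succeq0$ in $\varphi$, and Cauchy–Schwarz gives $P_0+D\sum_lP_{k,l}\succeq0$.

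For $a\in\mathcal K_D$, the matrix $\sum_ea_eP_e$ is a nonnegative combination of these semidefinite matrices. It is therefore a certificate for $Q_a=\sum_ea_eP_e+a_0A_0$, with $h^2=1$ as the only constraint. ∎

The formulations in Part 3 are tailored to the measurements and are not regular. They serve to show that the bound is sharp in the class to which it applies. For $D=1$, the least size is $L^K$ up to a factor $O(K)$. For fixed $L$, it is exponential in $N$ for every $D<L$, and linear at the conductance threshold $D=L$.

Taking $L=2D$ gives $n\ge e^{N/(4D^2)}$. Polynomial size thus fails even when the inliers outweigh the outlier by a factor $N^{0.49}$. By Lemma 2, a smaller formulation with certificates throughout $\mathcal K_D$ has non-unique certificates at *every* input in $\mathcal K_D$.

**Remark 4 (Bounded Weights).** The exponential growth does not come from weights that tend to zero. Fix $L$ and $D<L$. Let $a^\circ$ have inlier weights $\varepsilon/K$ and outlier weight $\varepsilon/(2D)$. The convex hull of $a^\circ$, the $a^\circ+D1_e$ with $e\ne0$, and the $a^\circ+a^{(k)}$ is a polytope in $\mathcal K_D$ with weight ratios $O(K)$.

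Given affine certificates on this polytope, use $P_{k,e}=H_{a^\circ+D1_e}$ for $e$ on path $k$ in the proof of Theorem 9. Then $\sum_eP_{k,e}-B=(L-1)H_{a^\circ}+H_{a^\circ+a^{(k)}}\succeq0$. Lemma 8 applies with $M=D+L\varepsilon$ and $C_k\le L(\sqrt D/L+\sqrt\varepsilon)^2$, which is below one for a small fixed $\varepsilon$. So the size is still $2^{\Omega(N)}$. By Part 1 the polytope lies in some $\Theta_\delta$, so the size in Theorem 6 must be exponential in general.

## VI. Examples

We now show that the bound on the conditioning in Theorem 6 cannot be removed, using two layers drawn from [1].

The first minimizes a sextic over $\mathbb R$. Its standard formulation uses the lifting $(1,x,x^2,x^3)$ and one redundant constraint. The second minimizes an arbitrary quadratic function over $\mathrm{SO}(3)$, which is the form that matrix-weighted localization takes once the translation is eliminated. Its standard formulation uses the lifting $(1,R)$ and all of its quadratic relations.

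**Proposition 11.** *For either layer, no formulation that satisfies the LICQ, of any size, is tight at all inputs where the standard formulation has a corank-one certificate.*

*Proof.* Take $\bar x=0$ or $\bar x=I$. Let $\mathcal W$ be the space of linear functions of the standard lifting that vanish at $\bar x$. Let $\Theta$ be the cone of costs that are positive definite quadratic forms in a basis of $\mathcal W$. Each has a corank-one certificate in the standard formulation. If several inputs give the same cost, fix a linear choice of representatives.

The space $\mathcal W$ contains functions $\xi,\eta,\zeta$ such that $\xi\zeta=\eta^2$ and no bound $\eta^2\le C\xi^2$ holds. For the sextic, take $(x^3,x^2,x)$. For $\mathrm{SO}(3)$, take $(q_1^2,q_1q_2,q_2^2)$, where $q_1,q_2$ are two imaginary parts of the unit quaternion. These products are affine functions of $R$.

Suppose that a formulation as in the statement exists. Lemma 2 gives a linear map $P$ that satisfies (3). The closure of $\Theta$ contains $\xi^2$, $\eta^2$ and $(\xi-\varepsilon\zeta)^2$. Hence $P(\xi^2)$ and $P(\eta^2)$ are positive semidefinite, and

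$$P(\xi^2)-2\varepsilon P(\eta^2)+\varepsilon^2P(\zeta^2)\succeq0\qquad\forall\varepsilon>0.$$

Testing on $\ker P(\xi^2)$ and letting $\varepsilon\to0$ shows that $\ker P(\xi^2)\subseteq\ker P(\eta^2)$. So $P(\eta^2)\preceq CP(\xi^2)$ for some $C$. By (3), $\eta^2\le C\xi^2$ on $\mathcal X$, a contradiction. ∎

## VII. Conclusion and Future Work

We have shown that redundant constraints are not needed for tightness on uniformly conditioned inputs, and that removing them costs only linear size for robust estimation of one rotation. For robust pose graphs, they save an exponential factor even with no noise and a single outlier. Methods that tolerate non-unique multipliers, such as those of [1], [13] and [14], are therefore needed for any small layer that is tight on these instances.

The results have limitations. The constructions of Section IV require compact feasible sets, and their constants are not optimized. We have not implemented them and do not claim that they are practical as they stand. The lower bounds assume that the constraints do not depend on the weights and that the cost matrix is affine in them. Some restriction of this kind is necessary, but the bounds leave room for methods that choose a formulation after reading the weights. Finally, the exact exponent in Theorem 10 remains open for $1<D<L$.

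## Appendix

### A. Normalizing the Feasible Set

Let $\Delta=\det(\nabla g\nabla g^\top)$, which is positive on $\mathcal X$. Append coordinates $u$ and $x_0$ with the equations $u\Delta(x)=1$ and $x_0=1$. The new set is compact.

By Schmüdgen's theorem [32], a polynomial that is positive on a compact real algebraic set agrees there with a sum of squares. For large $b$, we thus have $b^2-\|(x,u,x_0)\|^2=\sum_jq_j^2$ on the set. Append one coordinate equal to each $q_j$, and divide all coordinates by $b$. The result lies on the unit sphere and has a constant coordinate.

Before rescaling, the Jacobian of the equations is block triangular, with diagonal blocks $\nabla g$, $\Delta$ and $I$. On the set, these have the polynomial right inverses $u\nabla g^\top\operatorname{adj}(\nabla g\nabla g^\top)$, $u$ and $I$. Back substitution gives a polynomial right inverse of the whole Jacobian. The new coordinates are Lipschitz functions of the old ones on $\mathcal X$, so quadratic growth is preserved.

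### B. Proof of Lemma 4

The hypotheses pass to the closure of $\mathcal C$, so assume that it is compact. Replace $p$ by $p-\frac\delta2\|y-x\|^2$.

*Step 1: a matrix Taylor remainder.* Let $G^+(x)$ be the polynomial right inverse of $\nabla g(x)$, and put

$$\mathcal L(y)=p(x,\theta,y)-\nabla_yp(x,\theta,x)\,G^+(x)\,g(y),$$

with the gradient written as a row. For $(x,\theta)\in\mathcal C$, the point $x$ minimizes $p$ on $\mathcal X$, so this gradient lies in the row space of $\nabla g(x)$. Hence $\mathcal L(x)=0$ and $\nabla\mathcal L(x)=0$. Taylor's formula gives

$$\mathcal L(y)=(y-x)^\top G\,(y-x),\qquad G=\int_0^1(1-t)\nabla^2\mathcal L\big(x+t(y-x)\big)\,dt.$$

The matrix $G$ is polynomial in $(x,\theta,y)$, and $\mathcal L=p$ for $y\in\mathcal X$.

*Step 2: making it positive definite.* Let $J=\int_0^1\nabla g(x+t(y-x))\,dt$, so that $J\,(y-x)=g(y)-g(x)$. Define

$$W=\|y-x\|^2I-(y-x)(y-x)^\top+J^\top J+\|g(y)\|^2I\ \succeq\ 0.$$

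For $x,y\in\mathcal X$ we have $(y-x)^\top W(y-x)=0$.

Let $(x,\theta)\in\mathcal C$, and let $y$ and $u$ be unit vectors with $u^\top Wu=0$. Then $y\in\mathcal X$. If $y\ne x$, then $u$ is parallel to $y-x$, and $u^\top Gu=p/\|y-x\|^2\ge\delta/2$. If $y=x$, then $u$ is tangent to $\mathcal X$ and hence a limit of secant directions, so the same bound holds by continuity.

By compactness, there are $\kappa_1,c_1>0$ such that $P=G+\kappa_1W\succeq c_1I$ for all $(x,\theta)\in\mathcal C$ and all $y$ on the unit sphere. We still have $p=(y-x)^\top P\,(y-x)$ for $y\in\mathcal X$.

*Step 3: a linear choice of Gram matrix.* On the unit sphere, consider the operator

$$(\mathcal T_rF)(y)=c_r\int(1+y^\top u)^{2r}F(u)\,du,$$

with $c_r>0$ chosen so that constants are fixed. By the Funk–Hecke formula, it preserves the space of polynomials of degree at most $\deg_yP$. Its kernel concentrates at $u=y$, so it converges to the identity on this finite-dimensional space.

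The coefficients of $P$ are bounded on $\mathcal C$. For large $r$, the entrywise preimage $P_r=\mathcal T_r^{-1}P$ therefore exists and is positive semidefinite on the sphere, for all $(x,\theta)\in\mathcal C$.

Let $v(y)$ list the monomials of degree at most $r+1$, and write $(1+y^\top u)^r(y-x)=S(x,u)v(y)$. Then

$$\Gamma(x,\theta)=c_r\int S(x,u)^\top P_r(x,\theta,u)\,S(x,u)\,du$$

is polynomial and is positive semidefinite on $\mathcal C$. It satisfies $v^\top\Gamma v=(y-x)^\top P\,(y-x)=p$ for $y\in\mathcal X$. Every step preserves affine dependence on $\theta$. ∎

### C. Proof of Lemma 5

Choose $J$ with $2^J\ge\max(k,\deg g)$. Let $z_j(y)$ list the monomials of degree $2^j$, scaled by the square roots of their multinomial coefficients. Then $z_j(x)^\top z_j(y)=(x^\top y)^{2^j}$. Put $\varphi=(1,z_0,\dots,z_J)$. Homogenizing with the constant coordinate writes each polynomial of degree at most $2^J$ as a linear function of $z_J$ on $\mathcal X$.

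We impose three kinds of constraints.

- For each coordinate of $z_{j+1}$, one equation sets $h$ times that coordinate equal to the appropriate multiple of a product of two coordinates of $z_j$.
- The equation of the constant coordinate is written linearly in $(h,z_0)$ and multiplied by $h$.
- Each other equation of $\mathcal X$ is homogenized, written linearly in $z_J$, and multiplied by $h$.

The first kind is triangular and determines $z_1,\dots,z_J$ from $(h,z_0)$. Homogenizing changes an equation only by a multiple of the equation of the constant coordinate, so it preserves both the zero set and the rank of the Jacobian. The constraints are therefore regular.

For $x\in\mathcal X$, define the quadratic forms

$$e_j=\|z_j\|^2-2h\,z_j(x)^\top z_j+h^2\quad(j\le J),\qquad b_j=\big(h-z_j(x)^\top z_j\big)^2\quad(j<J).$$

Their coefficients have degree at most $2^J$ in $x$, so they are linear in $\varphi(x)$. Since $\|z_j(x)\|=1$, we have $e_j=\|z_j-hz_j(x)\|^2$.

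At $z=\varphi(y)$, with $t=(x^\top y)^{2^j}$, the values are $e_j=2-2t$, $e_{j+1}=2-2t^2$ and $b_j=(1-t)^2$. Thus $e_j=\frac12e_{j+1}+b_j$ on $\varphi(\mathcal X)$, and by induction

$$\|y-x\|^2=2^{-j}e_j+\sum_{i<j}2^{-i}b_i\qquad(0\le j\le J).$$

Let $E_x$ be the average of these $J+1$ forms. It has the required properties, with $c=2^{-J}/(J+1)$. ∎

## References

[1] C. Holmes, F. Dümbgen, T. D. Barfoot. SDPRLayers: Certifiable backpropagation through polynomial optimization problems in robotics. arXiv:2405.19309, 2024.

[2] D. M. Rosen, L. Carlone, A. S. Bandeira, J. J. Leonard. SE-Sync: A certifiably correct algorithm for synchronization over the special Euclidean group. *Int. J. Robot. Res.*, 2019.

[3] A. Papalia, Y. Tian, D. M. Rosen, J. P. How, J. J. Leonard. An overview of the Burer-Monteiro method for certifiable robot perception. arXiv:2410.00117, 2024.

[4] A. Agrawal, S. Barratt, S. Boyd, E. Busseti, W. M. Moursi. Differentiating through a cone program. *J. Appl. Numer. Optim.*, 2019.

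[5] N. Boumal, V. Voroninski, A. S. Bandeira. The non-convex Burer-Monteiro approach works on smooth semidefinite programs. *NeurIPS*, 2016.

[6] H. Yang, L. Carlone. Certifiably optimal outlier-robust geometric perception: Semidefinite relaxations and scalable global optimization. *IEEE TPAMI*, 2023.

[7] C. Holmes, F. Dümbgen, T. D. Barfoot. On semidefinite relaxations for matrix-weighted state-estimation problems in robotics. arXiv:2308.07275, 2023.

[8] U. Rai, Z. Xu, B.-S. Chen, D. Rosen. A QCQP-representable IMU pre-integration factor for certifiable state estimation. arXiv:2609.38048, 2026.

[9] F. Dümbgen, C. Holmes, B. Agro, T. D. Barfoot. Toward globally optimal state estimation using automatically tightened semidefinite relaxations. *IEEE Trans. Robot.*, 2024.

[10] D. Cifuentes, S. Agarwal, P. A. Parrilo, R. R. Thomas. On the local stability of semidefinite relaxations. *Math. Program.*, 2022.

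[11] L. Brynte, V. Larsson, J. P. Iglesias, C. Olsson, F. Kahl. On the tightness of semidefinite relaxations for rotation estimation. arXiv:2101.02099, 2021.

[12] L. Peng, M. Fazlyab, R. Vidal. Semidefinite relaxations of truncated least-squares in robust rotation search: Tight or not. *ECCV*, 2022.

[13] C. Holmes, A. Goudar, T. D. Barfoot. Following a unique path: A fast certifier applied to outlier-robust pose registration. arXiv:2609.03222, 2026.

[14] H. J. Zhang, A. Papalia, M. Everett, D. M. Rosen. (DNN)²: Doubly non-negative relaxations for deep neural networks. arXiv:2608.24743, 2026.

[15] Z. Xu, H. J. Zhang, H. Calatrava, P. Closas, D. M. Rosen. Implementing robust M-estimators with certifiable factor graph optimization. arXiv:2603.20932, 2026.

[16] J. Nie. Optimality conditions and finite convergence of Lasserre's hierarchy. *Math. Program.*, 2014.

[17] F. Alizadeh, J.-P. A. Haeberly, M. L. Overton. Complementarity and nondegeneracy in semidefinite programming. *Math. Program.*, 1997.

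[18] B. Lovitz, N. Johnston. A hierarchy of eigencomputations for polynomial optimization on the sphere. Preprint, 2023.

[19] R. Fletcher. A class of methods for nonlinear programming with termination and convergence properties. In *Integer and Nonlinear Programming*, 1970.

[20] J. Nie. Tight relaxations for polynomial optimization and Lagrange multiplier expressions. *Math. Program.*, 2019.

[21] J. W. Helton, J. Nie. Semidefinite representation of convex sets. *Math. Program.*, 2010.

[22] B. Reznick. Uniform denominators in Hilbert's seventeenth problem. *Math. Z.*, 1995.

[23] K. Fang, H. Fawzi. The sum-of-squares hierarchy on the sphere and applications in quantum information theory. *Math. Program.*, 2021.

[24] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM*, 2015.

[25] J. R. Lee, P. Raghavendra, D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *STOC*, 2015.

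[26] A. Nayak. Optimal lower bounds for quantum automata and random access codes. *FOCS*, 1999.

[27] H. Klauck, A. Nayak, A. Ta-Shma, D. Zuckerman. Interaction in quantum communication. *IEEE Trans. Inf. Theory*, 2007.

[28] D. Zelazo, M. Bürger. On the definiteness of the weighted Laplacian and its connection to effective resistance. *IEEE CDC*, 2014.

[29] M. Ramana, A. J. Goldman. Some geometric results in semidefinite programming. *J. Global Optim.*, 1995.

[30] E. H. Lieb, M. B. Ruskai. Proof of the strong subadditivity of quantum-mechanical entropy. *J. Math. Phys.*, 1973.

[31] M. Müller-Lennert, F. Dupuis, O. Szehr, S. Fehr, M. Tomamichel. On quantum Rényi entropies: A new generalization and some properties. *J. Math. Phys.*, 2013.

[32] K. Schmüdgen. The K-moment problem for compact semi-algebraic sets. *Math. Ann.*, 1991.
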